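# Spurious Likelihood Maxima Across the Critical Point for Very Noisy Planar Potts Fields with at Most Four Colours

Claude

*Autonomous unpublished manuscript*

**Summary.** A Potts field without external field is observed in Gaussian white noise. The inverse temperature, the class means and the noise variance are unknown. We treat two, three or four colours in the plane, and two colours in dimensions three and four. The true inverse temperature is positive and non-critical, and the true means are distinct. We compute the weak-signal limit of the profile log-likelihood per site at every fitted inverse temperature. To leading order, every positive non-critical value fits better than white noise, and the critical value does not. Hence, when the signal is weak enough, the likelihood has a non-global local maximum on the wrong side of the critical point. From an open set of starting points, the EM algorithm and the gradient flow never leave that side. With small gain, Younes' stochastic algorithm also stays there with high probability.

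## 1. Introduction

A standard model for image segmentation takes the unknown labels to be an Ising or Potts field, and the grey levels to be Gaussian with a mean that depends on the label. Its parameters are usually fitted by climbing the likelihood, with a version of EM or with the stochastic gradient algorithm of Younes [27]. For imperfectly observed fields with finitely many states, Younes computed the limit of the second derivative of the log-likelihood under Dobrushin's condition. This describes the algorithm near the true parameter. He left open whether other local maxima exist, and he reported that strong noise and poor starting points cause difficulties.

The global maximizer is consistent under identifiability conditions, even in the presence of phase transitions (Comets–Gidas [10]). Much less is known about the possibility of reaching it. With independent labels, two equally weighted classes and known variance, EM converges globally (Xu–Hsu–Maleki [25], Daskalakis–Tzamos–Zampetakis [12]). With three well separated classes it can be trapped (Jin et al. [19]). There are local guarantees for hidden Markov chains (Yang–Balakrishnan–Wainwright [26]) and for trees (Clancy–Lyu–Roch [9]). For Ising labels, Inoue–Tanaka [18] study the dynamics of such algorithms by mean-field calculations and simulation, and Lee–Mukherjee–Mukherjee [21] study the estimation of the means. We know of no earlier rigorous description of the likelihood of a hidden lattice field on both sides of its critical point.

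We give one here for weak signals, in the cases listed in the summary. Let $\varepsilon$ be the size of the signal, $C_*$ the covariance function of the true labels and $C_\beta$ that of the fitted ones. For two colours, the best model with inverse temperature $\beta>0$ improves on white noise by

$$\varepsilon^4\,\frac{\big(\sum_{r\ne0}C_*(r)C_\beta(r)\big)^2}{4\sum_{r\neq0}C_\beta(r)^2}+o(\varepsilon^4)$$

per site. The sum in the denominator is the bubble diagram, which is infinite at the critical point $\beta_c$. So $\beta_c$ separates two regions of higher likelihood. This creates a trap even with two classes and a correctly specified model.

The principle that likelihood reduces to moment matching under strong noise is known for independent samples (Katsevich–Bandeira [20]). There it comes from a Taylor expansion. Here the volume tends to infinity first, and the log-likelihood is the free energy of a model in a random field. At $\beta_c$, and in the ordered phase of planar models, an arbitrarily weak random field is a singular perturbation (see Aizenman–Wehr [3] for the latter case).

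We therefore use two inequalities, neither of which needs any mixing of the labels conditionally on the data. The first combines convexity with Gaussian transport, in the spirit of Otto–Villani [23]. The second integrates a relative Fisher information along the heat flow (Verdú [24]), and bounds it below by projecting on linear functions of the data. A related projection is used for the random field Ising model by Chatterjee [8].

Section 2 describes the fields and recalls what is needed about them. Section 3 introduces the likelihood and the algorithms. The two theorems are stated and proved in Sect. 4, and Sect. 5 discusses their scope.

## 2. Random Fields

### 2.1. The Model

The labels take values in $F=\{1,\dots,q\}$ and are indexed by $\mathbf Z^d$.

**Assumption 1.** Either $d=2$ and $q\in\{2,3,4\}$, or $q=2$ and $d\in\{3,4\}$.

The letter $D$ denotes a cube centred at the origin, and limits in $D$ are taken as $D\uparrow\mathbf Z^d$. For a site $r$, $|r|$ is the maximum norm. For a vector of $\mathbf R^D$, $|\cdot|$ is the Euclidean norm.

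Let $H_D(x)$ be the number of nearest-neighbour edges of $D$ whose ends have different colours, and put

$$\pi_{\beta,D}(x)=e^{-\beta H_D(x)}/Z_D(\beta).$$

We write $\mu^i_\beta$ for the infinite-volume Gibbs measure with boundary colour $i$, and $\mu_\beta=\mu_\beta^1$. The critical value is $\beta_c\in(0,\infty)$.

The parameter is $\theta=(\beta,f,\sigma)\in\Theta=[0,\infty)\times\mathbf R^F\times(0,\infty)$. Under $\theta$ the observation at $s$ is $f(X_s)+\sigma N_s$, where $N$ is a standard Gaussian white noise independent of $X$.

**Assumption 2.** The data are

$$Y_s=\varepsilon f_*(X^*_s)+N_s,$$

where $X^*$ has law $\mu_{\beta_*}$, $\beta_*\in(0,\infty)\setminus\{\beta_c\}$, and $f_*$ is injective with $Ef_*(X_0^*)=0$.

Thus the true parameter is $\theta_*=(\beta_*,\varepsilon f_*,1)$. The centring and the unit variance only fix the origin and scale of the grey levels. We keep $\beta_*$ and $f_*$ fixed, and $\varepsilon$ will be small.

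### 2.2. Known Properties

Let $C_\beta^f(r)$ be the covariance of $f(X_0)$ and $f(X_r)$ under $\mu_\beta$, and put $C_*=C_{\beta_*}^{f_*}$. We use four facts.

**(A) Covariances.** Let $\bar f$ and $\operatorname{var}f$ be the mean and variance of $f$ under the uniform law on $F$. The coupling with the wired random-cluster measure (Grimmett [17]) gives

$$C^f_\beta(r)=(f(1)-\bar f)^2\,\kappa_\beta(r)+(\operatorname{var}f)\,\tau_\beta(r).\tag{1}$$

Here $\kappa_\beta(r)$ is the covariance of the events $\{0\leftrightarrow\infty\}$ and $\{r\leftrightarrow\infty\}$, which is nonnegative by the FKG inequality. The number $\tau_\beta(r)$ is the probability that $0$ and $r$ lie in the same finite cluster, which is positive for $\beta>0$.

The pair of coefficients in (1) ranges over $\{(a,b):0\le a\le(q-1)b\}$ if $q\ge3$, and over $\{a=b\ge0\}$ if $q=2$. Hence

$$\mathscr C_\beta=\{C_\beta^f:f\in\mathbf R^F\}$$

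is a convex cone of nonnegative functions. By symmetry it also contains the covariances computed under any $\mu^i_\beta$.

**(B) Phases.** The $\mu_\beta^i$ are stationary and extremal, and they coincide for $\beta\le\beta_c$. Every stationary Gibbs measure is a mixture of them. See [5, 11, 15] for $d=2$, and [2, 7] for $d\ge3$.

**(C) Mixing.** Let $\beta\neq\beta_c$ and let $A$ be a finite set of sites. There are $K,c>0$ such that

$$|\mu_\beta(V\cap W)-\mu_\beta(V)\mu_\beta(W)|\le Ke^{-ck}$$

whenever $V$ depends on $X_A$ and $W$ depends on $(X_t)_{|t|\ge k}$. In particular $C^f_\beta$ is summable.

For $d\geq3$ this follows from the exponential decay of the truncated two-point function [1, 13] and the covariance inequality for FKG fields (Newman [22]). In the plane, the non-critical random-cluster measure is exponentially weak mixing and its finite clusters have exponentially decaying radius, by [4, 5] and duality. Outside an event of exponentially small probability, $V$ and $W$ are then determined by the bonds and independent colour marks in $\{|t|\le k/3\}$ and $\{|t|\ge2k/3\}$ respectively. This gives the bound.

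**(D) Divergence of the bubble.** One has $\sum_r\tau_{\beta_c}(r)^2=\infty$.

For $d=3,4$ this is a theorem of Duminil-Copin–Panis [14]; by (B), $\tau_{\beta_c}$ is the critical Ising two-point function.

In the plane it follows from the usual bound $\tau_{\beta_c}(r)\ge c/|r|$, whose derivation we recall. By the crossing estimates of [15], with probability bounded below an interface between an open path and a dual path crosses a square of side $2n$. Such an interface meets the middle column. So the probability that a given edge has both an open and a dual arm of length of order $n$ is at least $c/n$. By FKG and self-duality, one open arm has probability at least $c/\sqrt n$. Joining arms from $0$ and $r$ by an open circuit gives the bound.

### 2.3. A Covariance Estimate

**Lemma 1.** *Let $\beta\ne\beta_c$ and let $A$ be finite. There is a bounded function $\eta_A$, tending to $0$ at infinity, with the following property. Let $\phi$ be a function of $X_A$. Let $G$ be a function of finitely many colours that changes by at most $\delta$ when one colour is changed, and that does not depend on the sites $|t|<R$, where $R\ge0$. Then, under $\mu_\beta$,*

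$$|\operatorname{Cov}(\phi,G)|\le\|\phi\|_\infty\,\delta\,\eta_A(R).$$

*Proof.* Let $G_k$ be obtained from $G$ by setting the colours in $\{|t|<k\}$ equal to $1$. Up to a constant, $G=\sum_{k\ge R}(G_k-G_{k+1})$. The term of index $k$ depends only on the sites $|t|\ge k$, and is bounded by $\delta\,\#\{t:|t|=k\}$. Apply (C) to each term and sum. ∎

We shall apply this lemma to functions of $X$ and $N$, after averaging over $N$.

## 3. Estimation of θ

### 3.1. Likelihood

Let $\varphi_\sigma$ be the centred Gaussian density of variance $\sigma^2$. The normalized log-likelihood is

$$L_D(\theta)=\frac1{|D|}\log\sum_{x\in F^D}\pi_{\beta,D}(x)\prod_{s\in D}\varphi_\sigma(Y_s-f(x_s)).$$

It also makes sense for $\beta=\infty$, where $\pi_{\infty,D}$ is uniform on the constant configurations. The models with constant $f$ are white noises. The best expected log-likelihood among them is

$$\ell^0=-\tfrac12\log(2\pi e\operatorname{Var}Y_0).$$

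For $J\subset[0,\infty]$, we write $L_D[J]$ for the supremum of $L_D$ over $\beta\in J$ and all $f,\sigma$. The same notation is used for the function $\ell$ below, whose dependence on $\varepsilon$ is left implicit.

**Lemma 2.** *Fix $\varepsilon$. There is a deterministic function $\ell$, defined for $\beta\in[0,\infty]$, with the following properties.*

i) *$\ell$ is continuous on $\Theta$. On $\Theta$, $EL_D\to\ell$, and almost surely $L_D\to\ell$ locally uniformly.*

ii) *Let $J\subset[0,\infty]$ be closed and nonempty. The supremum $\ell[J]$ is attained. Almost surely, $L_D[J]$ is attained for large $D$, and $\limsup L_D[J]\le\ell[J]$.*

iii) *$\ell[\{\infty\}]\le\ell^0$.*

*Proof.* Write $|D|L_D=S_D-\log Z_D$, where $S_D$ is the logarithm of the sum with the unnormalized weights $e^{-\beta H_D}$. Deleting an edge increases each of $S_D$ and $\log Z_D$, by at most $\beta$. Cut $D$ into translates of a cube $B_k$ of side $k$ and a negligible number of single sites. The field $Y$ is mixing, so the ergodic theorem gives convergence, almost surely and in mean, to

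$$\ell(\theta)=\inf_k k^{-d}ES_{B_k}(\theta)-p(\beta),\qquad p(\beta)=\inf_kk^{-d}\log Z_{B_k}(\beta)\ge0.\tag{2}$$

On compact subsets of $\Theta$, the gradient of $L_D$ is bounded by a constant times $1+|D|^{-1}\sum_DY_s^2$. This proves i).

Use (2) to define $\ell$ at $\beta=\infty$, where $p=0$. There $k^{-d}ES_{B_k}$ tends to $\max_iE\log\varphi_\sigma(Y_0-f(i))\le\ell^0$. This proves iii).

The density of $Y_0$ is at most $(2\pi)^{-1/2}$. By the ergodic Glivenko–Cantelli theorem, almost surely for large $D$, any $q$ intervals of length $1/q$ contain at most half of the observations. Then, for all $\theta$,

$$L_D(\theta)\le-\log(\sigma\sqrt{2\pi})-\frac1{16q^2\sigma^2}.\tag{3}$$

The same bound holds for $\ell$. So in ii) we may restrict $\sigma$ to a compact interval.

Allow the values $f(i)=\pm\infty$, with corresponding density zero. The parameter set is now compact, and $L_D$ and the function (2) are upper semicontinuous on it. They attain their suprema. Replacing an infinite mean by a finite one cannot decrease them, so the suprema are attained at finite $f$.

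Finally let $M>\ell[J]$. Each point of the compact set has a neighbourhood $\mathscr V$ and an integer $k$ with

$$k^{-d}E\sup_{\mathscr V}S_{B_k}-\inf_{\mathscr V}p<M.$$

Take a finite subcover, delete edges as before, and apply the ergodic theorem. This gives $\limsup L_D[J]\le M$. ∎

Let $\nu_D^\theta$ be the law of $(f(X_s)+\sigma N_s)_{s\in D}$ when $X$ has law $\mu_\beta$. The logarithm of the ratio of $\pi_{\beta,D}$ to the marginal of $\mu_\beta$ is uniformly $O(|\partial D|)$. Therefore

$$K_\varepsilon(\theta):=\ell(\theta_*)-\ell(\theta)=\lim_D\frac1{|D|}\operatorname{KL}(\nu_D^{\theta_*}\,|\,\nu^\theta_D),\tag{4}$$

where KL denotes relative entropy.

**Lemma 3.** *Fix $\beta\in[0,\infty)$. Suppose that $\varepsilon_j\to\varepsilon\ge0$ and $K_{\varepsilon_j}(\beta,f_j,\sigma_j)\to0$. If $\varepsilon=0$, then $f_j\to0$ and $\sigma_j\to1$. If $\varepsilon>0$, then $\beta=\beta_*$.*

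*Proof.* Choose $D_j\uparrow\mathbf Z^d$ so that the normalized entropy in (4) tends to $0$. Given the data on $D_j$, draw $X$ from its conditional law under the fitted model, and put $N'_s=(Y_s-f_j(X_s))/\sigma_j$. The relative entropy of $(X,N')$ on $D_j$, with respect to the product of $\mu_\beta$ and white noise, equals the entropy in (4). It is thus $o(|D_j|)$.

Shift $(X,N')$ by a uniform site of $D_j$ and pass to a subsequential limit in law. By the variational principle (Georgii [16], Chap. 15), $X$ is in the limit a stationary Gibbs field at $\beta$. By the chain rule and the superadditivity of entropy relative to a product measure, $N'$ is in the limit a white noise independent of $X$.

Each colour has positive probability in the limit, and $f_j(X_0)+\sigma_jN_0'$ is tight. So $(f_j,\sigma_j)$ is bounded along the subsequence. For any limit point $(f,\sigma)$, the fields $f(X)+\sigma N'$ and $\varepsilon f_*(X^*)+N$ have the same law. Comparing tails gives $\sigma=1$. Dividing characteristic functions then shows that $f(X)$ and $\varepsilon f_*(X^*)$ have the same law.

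If $\varepsilon=0$, this forces $f=0$. If $\varepsilon>0$, the injectivity of $f_*$ shows that $X$ has the law of $X^*$ up to a permutation of the colours. Hence $\beta=\beta_*$. ∎

### 3.2. Ascent Methods

We consider three kinds of procedure, for fixed $D$ and fixed data.

**a)** Any continuous path in $\Theta$ along which $L_D$ does not decrease. The gradient flow is an example.

**b)** Any generalized EM sequence. This means that $Q(\theta_{k+1}|\theta_k)\ge Q(\theta_k|\theta_k)$, where $Q(\theta|\theta_k)$ is the conditional expectation, under $\theta_k$, of the complete log-likelihood at $\theta$.

**c)** The algorithm of Younes [27], which for this model reads

$$\theta_{k+1}=\theta_k+\frac{h(\theta_k,X_1^{k+1},X_2^{k+1})}{(k+1)U},$$

$$h(\theta,x_1,x_2)=\frac1{|D|}\Big(H_D(x_1)-H_D(x_2),\ \nabla_{f,\sigma}\sum_{s\in D}\log\varphi_\sigma(Y_s-f(x_{2,s}))\Big).$$

At each step, $X_1$ and $X_2$ are updated independently by one sweep of the Gibbs sampler at $\theta_k$. The first sampler is for $\pi_{\beta,D}$, and the second is for the conditional law given $Y_D$. The mean of $h$ under these two laws is $\nabla L_D$.

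**Proposition 1.** *Suppose that (3) holds. Let $I$ be $(0,\beta_c)$ or $(\beta_c,\infty)$. Suppose that the starting point $\theta_0$ has its inverse temperature in $I$, and that*

$$L_D(\theta_0)>L_D[\{0,\beta_c,\infty\}].\tag{5}$$

*Then procedures a) and b) keep $\beta$ in $I$ forever. For c), the iterates remain in a compact subset of $I\times\mathbf R^F\times(0,\infty)$ with probability at least $1-K/U^2$. The constant $K$ depends on $D$, the data and $\theta_0$.*

*Proof.* Case a) is immediate.

For b), $Q(\cdot|\theta_k)$ is concave in the coordinates $(\beta,f/\sigma^2,1/\sigma^2)$. It is therefore at least $Q(\theta_k|\theta_k)$ on the segment from $\theta_k$ to $\theta_{k+1}$ in these coordinates. By the EM inequality, $L_D\ge L_D(\theta_k)$ on that segment. By (5), the segment cannot meet an endpoint of $I$.

For c), we use the Poisson equation as in [6]. Choose $\delta>0$ smaller than the gap in (5). Let $M$ bound the absolute values of the observations and of the initial means. The set

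$$\mathscr Q=\{\theta:\beta\in I,\ \|f\|_\infty\le M,\ L_D(\theta)\ge L_D(\theta_0)-\delta\}$$

is compact, by (3) and (5). We may assume that $U$ is large. Then a step from $\mathscr Q$ lands in a fixed compact neighbourhood of $\mathscr Q$ on which $\beta\in I$. Each new mean is a convex combination of the old one and of observations. So the algorithm can leave $\mathscr Q$ only by losing more than $\delta$ in likelihood.

Put $\gamma_k=1/(kU)$ and $\zeta_k=(X_1^k,X_2^k)$. The transition matrix $P_\theta$ of $\zeta$ has positive entries that are smooth in $\theta$. Hence

$$\langle\nabla L_D(\theta),h(\theta,\cdot)-\nabla L_D(\theta)\rangle=u_\theta-P_\theta u_\theta$$

for some $u_\theta$ that is smooth in $\theta$. Up to and including the exit time from $\mathscr Q$, Taylor's formula and summation by parts give

$$L_D(\theta_k)\ge L_D(\theta_0)+\sum_{j<k}\gamma_{j+1}\big(u_{\theta_j}(\zeta_{j+1})-P_{\theta_j}u_{\theta_j}(\zeta_j)\big)-O(1/U).$$

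The stopped sum is a martingale with variance $O(U^{-2})$. Doob's inequality completes the proof. ∎

## 4. The Likelihood for a Weak Signal

### 4.1. Notations

For functions on $\mathbf Z^d$, put

$$\langle C,C'\rangle_0=\sum_{r\ne0}C(r)C'(r),\qquad\|C\|_0^2=\langle C,C\rangle_0\in[0,\infty].$$

The origin is omitted because the noise variance is fitted. Define

$$\Delta(\beta)=\inf_{f}\|C_*-C_\beta^f\|_0^2,\qquad\Phi(\beta)=\tfrac14\big(\|C_*\|_0^2-\Delta(\beta)\big).$$

When $q=2$ the cone $\mathscr C_\beta$ is a half-line, and for $\beta>0$ the number $\Phi(\beta)$ is the ratio displayed in the introduction.

### 4.2. Theorems

**Theorem 1.** *Under Assumptions 1 and 2, for every $\beta\in[0,\infty)$,*

$$\lim_{\varepsilon\to0}\ \varepsilon^{-4}\Big(\sup_{f,\sigma}\ell(\beta,f,\sigma)-\ell^0\Big)=\Phi(\beta).$$

*Moreover $\Phi(0)=\Phi(\beta_c)=0$, and $\Phi(\beta)>0$ for every other $\beta$.*

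**Theorem 2.** *Under Assumptions 1 and 2, let $I$ be that one of the intervals $(0,\beta_c)$, $(\beta_c,\infty)$ which does not contain $\beta_*$. Let $\beta_0\in I$ be arbitrary. There is $\varepsilon_0>0$, depending on $q,d,\beta_0,\beta_*$ and $f_*$, such that the following holds for $0<\varepsilon<\varepsilon_0$.*

i) *The function $\ell$ has a local maximum $\theta^\circ$ whose inverse temperature is in $I$, and $\ell(\theta^\circ)<\ell(\theta_*)$.*

ii) *Almost surely, for large $D$, $L_D$ has a local maximum $\theta_D^\circ$ whose inverse temperature is in $I$, and*

$$\liminf_D\big(L_D(\theta_*)-L_D(\theta_D^\circ)\big)>0.$$

iii) *Almost surely, for large $D$, Proposition 1 applies to every maximizer of $L_D(\beta_0,\cdot,\cdot)$. It also applies to every point of a nonempty open subset of $I\times\mathbf R^F\times(0,\infty)$ that depends neither on $D$ nor on the data. From these starting points, procedures a) and b) never cross $\beta_c$, and c) does so with probability $O(U^{-2})$.*

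The local maxima are not asserted to be isolated.

### 4.3. Proof of Theorem 1

In the first two steps, a quantity depending on $D$ is called $o(\alpha^k)$ if the limit superior in $D$ of its absolute value is $o(\alpha^k)$ as $\alpha\to0$. The same convention applies with $\varepsilon$ in place of $\alpha$. For a random vector of $\mathbf R^D$ we put

$$\|Z\|_D^2=|D|^{-1}E|Z|^2.$$

The standard Gaussian law on $\mathbf R^D$ is denoted by $\gamma$, and the identity matrix by $\mathbf 1$.

#### 4.3.1. First Step: Gaussian Approximation

Let $\beta\neq\beta_c$, let $X$ have law $\mu_\beta$, and let $f$ be centred under $\mu_\beta$. Put $\xi=(f(X_s))_{s\in D}$ and $C=C^f_\beta$. Let $A$ be the covariance matrix of $\xi$. By (C), its operator norm is bounded uniformly in $D$.

The vector $Z=\alpha\xi+N$ has density $e^g$ with respect to $\gamma$, where

$$g(z)=\log E\exp\big(\alpha\langle\xi,z\rangle-\alpha^2|\xi|^2/2\big).$$

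Note that $g$ is convex.

**Lemma 4.** *Put $V=\alpha^2A$. As $\alpha\to0$:*

i) $\|\nabla g(Z)-VZ\|_D=o(\alpha^2)$.

ii) *$|D|^{-1}\operatorname{KL}\big(\mathrm{law}(Z)\,|\,\mathscr N(0,\mathbf 1+V)\big)=o(\alpha^4)$.*

iii) *$Z$ can be coupled with a vector $W$ of law $\gamma$ so that $\|Z-(\mathbf 1+V)^{1/2}W\|_D=o(\alpha^2)$.*

*Proof.* Let $M_s(z)$ and $\Gamma_{st}(z)$ be the conditional means and covariances of $\xi$ given $Z=z$. Then

$$\partial_sg=\alpha M_s,\qquad\partial_tM_s=\alpha\Gamma_{st},$$

and each second partial derivative of $M_s$ is $O(\alpha^2)$. All these bounds are uniform in $z$ and $D$.

Let $\phi$ be $\xi_s$ or $\xi_s\xi_t$, with $|t-s|\le R$. Changing one colour moves one coordinate of $Z$ by $O(\alpha)$, so it changes $E[\phi|Z]$ by $O(\alpha^2)$. By Lemma 1,

$$\operatorname{Var}E[\phi|Z]=\operatorname{Cov}(\phi,E[\phi|Z])=O_R(\alpha^2).$$

Consequently $E|\Gamma_{st}(Z)-C(t-s)|=O_R(\alpha)$.

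Let $B=\{t\in D:|t-s|<R\}$. Let $Z'$ be obtained from $Z$ by replacing $Z_t$ with $N_t$ for $t\in B$. Taylor's formula gives

$$M_s(Z)=M_s(Z')+\alpha^2\sum_{t\in B}\Gamma_{st}(Z)\xi_t+O_R(\alpha^4).$$

By Lemma 1, $|E[\xi_sM_s(Z')]|\le K\alpha^2\eta_{\{0\}}(R)$. Multiply the last display by $\xi_s$ and take expectations:

$$EM_s(Z)^2=E[\xi_sM_s(Z)]\le\alpha^2\Big(\sum_{r\in\mathbf Z^d}C(r)^2+K\eta_{\{0\}}(R)+O_R(\alpha)\Big).\tag{6}$$

This is uniform in $s$ and $D$.

Since $E[M_s(Z)Z_t]=E[\xi_sZ_t]=\alpha A_{st}$, we have

$$E|\nabla g(Z)-VZ|^2=\alpha^2\sum_sEM_s(Z)^2-\alpha^4\operatorname{tr}A^2+\alpha^6\operatorname{tr}A^3.$$

Also $|D|^{-1}\operatorname{tr}A^2\to\sum_rC(r)^2$. Insert (6), let $\alpha\to0$, and then let $R\to\infty$. This proves i).

The gradient of the log-density of $Z$ relative to $\mathscr N(0,\mathbf 1+V)$ is $\nabla g(z)-V(\mathbf 1+V)^{-1}z$. By i), its norm $\|\cdot\|_D$ at $Z$ is $o(\alpha^2)$. For a Gaussian reference law whose covariance has operator norm $\lambda$, the inequalities of Gross and Talagrand state that

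$$\operatorname{KL}\le\tfrac\lambda2\,\mathcal I,\qquad W_2^2\le2\lambda\operatorname{KL}$$

(see [23]). Here $\mathcal I$ is the mean square of that gradient and $W_2$ is the quadratic transport distance. These give ii) and iii). ∎

#### 4.3.2. Second Step: Upper Bound for the Relative Entropy

**Proposition 2.** *Let $\beta\ne\beta_c$ and let $f$ be centred under $\mu_\beta$. Put $\sigma^2=1+\varepsilon^2(C_*(0)-C^f_\beta(0))$. Then*

$$K_\varepsilon(\beta,\varepsilon f,\sigma)\le\tfrac14\varepsilon^4\|C_*-C_\beta^f\|_0^2+o(\varepsilon^4).\tag{7}$$

*Furthermore,*

$$\ell(\theta_*)-\ell^0=\tfrac14\varepsilon^4\|C_*\|_0^2+o(\varepsilon^4).\tag{8}$$

*Proof.* Divide both the true and the fitted observations by $\sigma$. The fitted vector becomes the vector $Z$ of Lemma 4, with $\alpha=\varepsilon/\sigma$. The data become $Z^*=Y_D/\sigma$, whose covariance we write as $\mathbf 1+V_*$.

Both $V$ and $V_*$ have operator norm $O(\varepsilon^2)$. By the choice of $\sigma$, the matrix $V_*-V$ has zero diagonal. Its other entries are $\sigma^{-2}\varepsilon^2(C_*-C_\beta^f)(t-s)$.

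Relative entropy with respect to $\gamma$ is the sum of two terms: the entropy relative to the Gaussian law with the same first two moments, and the entropy of that Gaussian law relative to $\gamma$. The first term is invariant under scaling. Lemma 4 ii), applied to each of the two models, therefore gives

$$\operatorname{KL}(\mathrm{law}(Z^*)|\gamma)=\tfrac14\operatorname{tr}V_*^2+|D|\,o(\varepsilon^4),\qquad Eg(Z)=\tfrac14\operatorname{tr}V^2+|D|\,o(\varepsilon^4).\tag{9}$$

When $f=0$, the fitted model is the best white noise, and the first relation is (8).

By Lemma 4 iii), we can couple $Z$ and $Z^*$ with the same vector $W$ so that

$$\|Z^*-Z-\tfrac12(V_*-V)W\|_D=o(\varepsilon^2).$$

By Lemma 4 i), we also have $\|\nabla g(Z)-VW\|_D=o(\varepsilon^2)$. The convexity of $g$ now gives

$$Eg(Z^*)\ge Eg(Z)+E\langle\nabla g(Z),Z^*-Z\rangle=\tfrac14\operatorname{tr}V^2+\tfrac12\operatorname{tr}V(V_*-V)+|D|\,o(\varepsilon^4).$$

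Hence

$$\operatorname{KL}(\mathrm{law}(Z^*)|\mathrm{law}(Z))=\operatorname{KL}(\mathrm{law}(Z^*)|\gamma)-Eg(Z^*)\le\tfrac14\operatorname{tr}(V_*-V)^2+|D|\,o(\varepsilon^4).$$

Dividing by $|D|$ proves (7). ∎

Convexity has allowed us to evaluate $\nabla g$ only on samples from the fitted model. For this reason, nothing was needed about the conditional law of the fitted labels given the true data.

#### 4.3.3. Third Step: Lower Bound for the Relative Entropy

The next bound holds at every inverse temperature, including $\beta_c$.

**Proposition 3.** *Fix $\beta\in[0,\infty)$. For every sequence of positive numbers $\varepsilon_j\to0$ and all $f_j,\sigma_j$,*

$$\liminf_j\varepsilon_j^{-4}K_{\varepsilon_j}(\beta,f_j,\sigma_j)\ge\tfrac14\Delta(\beta).$$

*Proof.* Passing to a subsequence, we may assume that $K_{\varepsilon_j}=O(\varepsilon_j^4)$. By Lemma 3, $f_j\to0$ and $\sigma_j\to1$. Choose $D_j\uparrow\mathbf Z^d$ so that the normalized entropy in (4) is within $o(\varepsilon_j^4)$ of its limit. From now on limits are in $j$, and we drop this index. Put $a=\max f-\min f$, so that $a\to0$.

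*The heat flow.* Add independent white noise of variance $u\ge0$ to both models. Their noise variances become $v=1+u$ and $w=\sigma^2+u$. Let $p_u^*$ and $p_u$ be the resulting densities on $\mathbf R^D$. Let $Y^u=\varepsilon f_*(X^*)+\sqrt v\,N$, and put

$$T_s=\partial_s\log(p_u^*/p_u)(Y^u).$$

Both densities are finite Gaussian mixtures that solve the heat equation. Integration by parts gives

$$\frac d{du}\operatorname{KL}(p_u^*|p_u)=-\frac12\sum_sET_s^2.$$

Since relative entropy is nonnegative,

$$\operatorname{KL}(p_0^*|p_0)\ge\frac12\int_0^\infty\sum_{s\in D}ET_s^2\,du.\tag{10}$$

*Projection on the data.* Fix $u$. Now let $M_s$ and $\Gamma_{st}$ be the conditional means and covariances of $f(X)$ in the fitted model with noise variance $w$. Then

$$\partial_s\log p_u(y)=\frac{M_s(y)-y_s}{w},\qquad\partial_tM_s=\frac{\Gamma_{st}}w,\qquad|\Gamma_{st}|\le a^2.$$

In what follows these functions are evaluated at $Y^u$. For $t\ne s$, the variable $\partial_s\log p_u^*(Y^u)$ is uncorrelated with $Y_t^u$. Hence

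$$w\operatorname{Cov}(T_s,Y^u_t)=\varepsilon^2C_*(t-s)-\operatorname{Cov}(M_s,Y_t^u).$$

Gaussian integration by parts gives $\operatorname{Cov}(M_s,\sqrt vN_t)=(v/w)E\Gamma_{st}$. Changing one colour of $X^*$ changes $M_s$ by $O(\varepsilon a^2)$. So Lemma 1, applied to the true field, gives $\operatorname{Cov}(M_s,\varepsilon f_*(X_t^*))=O(\varepsilon^2a^2)$. Thus, uniformly in $s\ne t$,

$$w\operatorname{Cov}(T_s,Y^u_t)=\varepsilon^2C_*(t-s)-(v/w)E\Gamma_{st}+o(\varepsilon^2).$$

The covariance matrix of $Y^u$ has operator norm $v+O(\varepsilon^2)$. Projecting $T_s$ on the coordinates of $Y^u$ gives

$$ET_s^2\ge\frac1{v+O(\varepsilon^2)}\sum_t\operatorname{Cov}(T_s,Y_t^u)^2.$$

Fix $R\ge1$. Let $G(r)$ be the average of $(v/w)E\Gamma_{s,s+r}$ over the sites $s$ at distance more than $R$ from the complement of $D$. By Jensen's inequality,

$$\frac1{\varepsilon^4|D|}\sum_sET_s^2\ge\frac{1-o(1)}{(1+u)^3}\sum_{0<|r|\le R}\big(C_*(r)-\varepsilon^{-2}G(r)+o(1)\big)^2.\tag{11}$$

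If $\beta=0$, then $G(r)=0$ for $r\ne0$. In that case, letting $R\to\infty$ gives (13) below directly. Assume now that $\beta>0$.

*The shape of $G$.* Consider the conditional law of the whole field $X$ in the fitted model, given the observation $Y^u_D$. Shift it by a uniform site of $D$. This is a random probability measure on the compact space $F^{\mathbf Z^d}$. Every subsequence has a further subsequence along which it converges in law to a random measure $\rho$.

Its conditional probabilities at a site $s$ differ from those of the Potts field by $O(a(1+|Y_s^u|))$, which tends to $0$ in mean. So $\rho$ is almost surely a Gibbs measure at $\beta$. Because of the uniform shift, $E\rho$ is stationary. By (B), $E\rho$ is a mixture of the $\mu_\beta^i$. By uniqueness of the extremal decomposition ([16], Chap. 7), $\rho$ itself is almost surely such a mixture.

If $a=0$, then $G=0$. Otherwise we may assume that $(f-\min f)/a$ converges to a function $\tilde f$, which is not constant. Under a mixture of the $\mu^i_\beta$, the covariance of $\tilde f(X_0)$ and $\tilde f(X_r)$ is the average of the covariances within the phases, plus the variance of the phase means. The latter does not depend on $r$. By (A), therefore,

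$$a^{-2}G(r)\to C(r)+b\qquad(0<|r|\le R),$$

where $C\in\mathscr C_\beta$, $b\ge0$, and $C\ge(\operatorname{var}\tilde f)\tau_\beta>0$.

If $a/\varepsilon\to\infty$ along a subsequence, the right side of (11) tends to infinity along it. If $a/\varepsilon$ converges, then $\varepsilon^{-2}G$ converges to an element of $\mathscr C_\beta$ plus a nonnegative constant. In all cases,

$$\liminf\frac1{\varepsilon^4|D|}\sum_sET_s^2\ge\frac{\Delta_R}{(1+u)^3},\qquad\Delta_R=\inf_{f',\,b\ge0}\ \sum_{0<|r|\le R}\big(C_*(r)-C_\beta^{f'}(r)-b\big)^2.\tag{12}$$

*Removal of the cut-off.* Choose $(f'_R,b_R)$ within $1/R$ of this infimum, with $\bar f'_R=0$. Since $\Delta_R\le\|C_*\|_0^2$, the sums

$$\sum_{0<|r|\le R}\big(C_\beta^{f'_R}(r)+b_R\big)^2$$

are bounded in $R$. Both terms inside the square are nonnegative. Hence $b_R\to0$, and $f_R'$ is bounded by (1). Extracting a limit and applying Fatou's lemma gives $\liminf_R\Delta_R\ge\Delta(\beta)$. So for every $u$,

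$$\liminf\frac1{\varepsilon^4|D|}\sum_sET_s^2\ge\frac{\Delta(\beta)}{(1+u)^3}.\tag{13}$$

Insert this in (10) and use Fatou's lemma again. Since $\frac12\int_0^\infty(1+u)^{-3}du=\frac14$, the proposition follows. ∎

#### 4.3.4. Conclusion

Let $\beta\ne\beta_c$. Adding a constant to $f$ does not change $C_\beta^f$, so Propositions 2 and 3 give

$$\varepsilon^{-4}\inf_{f,\sigma}K_\varepsilon(\beta,f,\sigma)\to\tfrac14\Delta(\beta).\tag{14}$$

At $\beta_c$, (1) and (D) show that $\|C_{\beta_c}^f\|_0=\infty$ unless $f$ is constant. Hence $\Delta(\beta_c)=\|C_*\|_0^2$. The best white noise is a model with $\beta=\beta_c$, so (8) and Proposition 3 give (14) in this case too.

Subtracting (14) from (8) gives the limit in Theorem 1, and $\Phi(\beta_c)=0$.

At $\beta=0$ all covariances vanish away from the origin, so $\Phi(0)=0$. For any other $\beta$ and any non-constant $f$, we have $\langle C_*,C_\beta^f\rangle_0>0$ by (A), and $\|C_\beta^f\|_0<\infty$ by (C). Since $C_\beta^{tf}=t^2C^f_\beta$, it follows that $\|C_*-C_\beta^{tf}\|_0<\|C_*\|_0$ for small $t\neq0$. Thus $\Phi(\beta)>0$. ∎

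### 4.4. Proof of Theorem 2

By Theorem 1 and Lemma 2 iii), for all small $\varepsilon$,

$$\ell[\{\beta_0\}]>\ell[\{0,\beta_c,\infty\}].\tag{15}$$

Fix such an $\varepsilon$, and let $\bar I$ be the closure of $I$ in $[0,\infty]$.

By Lemma 2 ii), $\ell[\bar I]$ is attained at some $\theta^\circ$. By (15), its inverse temperature is not an endpoint of $I$. So $\theta^\circ$ maximizes $\ell$ on the open set $I\times\mathbf R^F\times(0,\infty)$. Since $\beta_*\notin I$, Lemma 3 applied to a constant sequence gives $K_\varepsilon(\theta^\circ)>0$. This proves i).

By (15) and continuity, there is a closed ball in $I\times\mathbf R^F\times(0,\infty)$, centred at a point with $\beta=\beta_0$, on which $\ell>\ell[\{0,\beta_c,\infty\}]$. By Lemma 2, almost surely for large $D$, (3) holds and (5) holds on the whole ball. Then (5) also holds at every maximizer of $L_D(\beta_0,\cdot,\cdot)$. This proves iii).

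For such $D$, $L_D[\bar I]$ is attained at a point $\theta_D^\circ$. By (5), its inverse temperature is in $I$, so it is a local maximum. Finally,

$$\limsup_DL_D(\theta_D^\circ)\le\ell(\theta^\circ)<\ell(\theta_*)=\lim_DL_D(\theta_*).$$

This proves ii). ∎

## 5. Remarks

**1. Starting points.** A natural initialization is to guess $\beta_0$, maximize over the means and the variance, and then release all the parameters. By Theorem 2, this fails for any fixed guess on the wrong side of $\beta_c$, once the signal is weak enough. Enlarging the image does not help.

Proposition 2 gives explicit trapped starting points as well. They are the points $(\beta_0,\varepsilon f,\sigma)$ that match the mean and variance of the data and satisfy $\|C_*-C^f_{\beta_0}\|_0<\|C_*\|_0$. Under strong noise it is therefore prudent to start on both sides of $\beta_c$. We have not shown that two starts are enough.

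**2. Edge conditions.** Younes [27] fixes an arbitrary configuration outside $D$, whereas we have used free edges. For finite $\beta$, the two normalized log-likelihoods differ by $O(\beta|\partial D|/|D|)$, uniformly in $f$ and $\sigma$. Theorem 1 and the barrier at $\beta_c$ do not depend on this choice.

**3. Other dimensions.** Property (D) is used only to evaluate $\Delta(\beta_c)$. For two colours on the line there is no critical point. The same proof then gives, for $\beta>0$, a limit proportional to

$$\frac{1-t^2}{(1-tt_*)^2},\qquad t=\tanh(\beta/2),\quad t_*=\tanh(\beta_*/2).$$

This function has a single maximum, at $\beta_*$.

For two colours and $d\ge5$, properties (A)–(C) hold but the bubble is finite. Propositions 2 and 3 then give the conclusions of Theorem 2 for those $\beta_0\in I$ with $\Phi(\beta_0)>\Phi(\beta_c)$.

**4. Limits of the result.** The threshold $\varepsilon_0$ is not explicit, and nothing is claimed for strong signals. The proof of Theorem 2 uses the fact that the class means are fitted, which allows an ordered field to imitate a disordered one and conversely. If an external field is also fitted, a path can go around the critical point, and we do not know whether spurious maxima remain. Models with a first-order transition, such as the planar Potts field with $q\ge5$, are not covered.
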